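# Complete Learning of Causal, Confounding and Selection Links from Interventional Data under Post-treatment Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation experiments are often analysed after a filter has discarded part of the sample. Luo et al. (2025) modelled this post-treatment selection together with latent confounding. Their soundness and completeness theorems for the algorithm $\mathcal F$-FCI concern pairs of intervened variables. We prove a stronger form of completeness for single-variable interventions on an arbitrary subset of the variables. For every pair, intervened or not, we decide whether a direct causal link, a latent confounder or a direct selection occurs in all, some or none of the models that agree with the independence and invariance tests. We do the same for every mark of the ancestral graph and for being an ancestor of selection. After the skeleton search the algorithm takes polynomial time, and it returns two witnesses for each question it leaves open. The scope is sharp: the problem becomes NP-hard with two-variable targets, and also when tests comparing two hard interventions are admitted.

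## 1 Introduction

Interventional causal discovery infers structure from the distributions that change, or stay fixed, when a variable is perturbed. In a gene perturbation screen, these distributions are seen only among the cells that pass quality control. Such a filter can imitate both causation and confounding. An experimenter therefore needs to know which links are present or absent in every explanation of the data.

Existing results answer parts of this question. Theorems 3 and 4 of Luo et al. (2025) state that $\mathcal F$-FCI identifies the marks between two intervened variables. It resolves a direct link through a further intervention on a so-called Type I inducing node. For the remaining marks, the completeness argument relies in part on the rules of Kocaoglu et al. (2019). Those rules have since been shown to be incomplete, and the complete procedure proposed in their place is an exhaustive search (ICML, 2026). Hou et al. (2026) identify the maximal ancestral graph (MAG) under selection when every variable is intervened on. An edge of a MAG, however, need not be a link of the underlying model.

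In this paper we determine exactly which links and marks the tests force. We first express all separations through moral graphs that the whole equivalence class shares. We then construct members of the class from vertex orders, which can be found greedily. Finally, we show that polynomially many members exhibit every possible answer.

**Contributions.** First, we characterize the equivalence class by conditions on the underlying links (Theorem 1). Second, we give a sound and complete algorithm for direct causes, confounders, direct selections, selected ancestors and MAG marks (Theorems 2 and 3). It covers all pairs and any set of singly intervened variables, needs no Type I node, and takes polynomial time after the skeleton search. Third, we prove that no such algorithm exists for larger targets, or for the additional hard-intervention tests that $\mathcal F$-FCI admits, unless P = NP (Theorem 4).

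## 2 Preliminaries and motivation

We fix the model in §2.1 and state the learning problem in §2.2. Standard facts are collected in Appendix A.

### 2.1 Graphs with latent confounders and selection

We use the model of Luo et al. (2025). Latent variables are roots with observed children. Selection variables are childless, have only observed parents and at least two of them, and are always conditioned on. We record three kinds of **links** between observed variables:

- $u\to v$, if $u$ is a direct cause of $v$;
- $u\leftrightarrow v$, if they share a latent parent;
- $u\text{ — }v$, if they share a selection child.

A **graph** has edges of these kinds and no directed cycle. Edges of several kinds may connect the same pair. A **structure** is a graph on the observed set $V$. Every structure arises from a model of the above form and determines its d-separations. We write $a\perp b\mid C$ for d-separation given $C$ and the selection variables.

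Let $R$ be the set of ancestors of endpoints of undirected edges, where a vertex is its own ancestor. Let $\operatorname{an}(W)$ consist of $R$ and the ancestors of $W$. A set $A$ is **ancestral** if $A=\operatorname{an}(A)$.

A **collider path** has two arrowheads at each interior vertex; a single edge qualifies. A collider path between $a$ and $b$ is **inducing** if its interior lies in $\operatorname{an}(a,b)$. Such a path exists exactly when no set separates $a$ and $b$. We then call them **adjacent**, and the adjacent pairs form the **skeleton**. The MAG has this skeleton, with a tail at $a$ on the edge $ab$ exactly when $a\in\operatorname{an}(b)$.

### 2.2 What the ancestral graph leaves out

Let $G$ be the true structure. Each variable of a known set $T\subseteq V$ is intervened on in a separate experiment. The augmented graph $\operatorname{Aug}(G)$ adds an indicator $\psi_t\to t$ for each $t\in T$. Write $\Psi$ for the set of indicators and $\Omega=V\cup\Psi$.

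A **test** is a statement $a\perp b\mid C$ with $a\in\Omega$, $b\in V$ and $C\subseteq V$. It is an observational independence if $a\in V$, and the invariance of $p(b\mid C)$ under the intervention on $t$ if $a=\psi_t$. We assume faithfulness and oracle tests.

**Definition 1 (Members and features).** A **member** of the $\mathcal{FI}$-Markov equivalence class is a structure that agrees with $G$ on all tests. A **feature** is one of the following statements about observed variables:

1. a given link is present;
2. $u\in R$;
3. $u\in\operatorname{an}(v)$, for adjacent $u,v$.

**Example 1.** Let $V=\{t,s,u\}$ and $T=\{t,s\}$, with links $t\to s\to u$, $t\leftrightarrow u$ and $s\text{ — }u$. The augmented MAG is undirected and chordal, so its partial ancestral graph (PAG) has only circles. Nevertheless, every member has $V\subseteq R$ and contains $t\to s$, $s\to u$ and $t\leftrightarrow u$. Two of these links involve a variable that was never intervened on. We verify this after the proof of Lemma 1.

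## 3 Characterizing the equivalence class

We study the indicators in §3.1 and the Markov properties in §3.2. We then give the graphical criterion (§3.3) and a construction of members (§3.4).

### 3.1 Modeling known targets

Let $N_t$ be the set of observed vertices adjacent to $\psi_t$. Targets with the same set form a **group** $g$, and we write $N_g$ for that set. The **skeleton search** finds, for each pair in $\Omega\times V$, a separating test if one exists.

**Lemma 1 (What do the tests reveal about the indicators?).**

(a) $N_t$ is a clique containing $t$, and $t\in\operatorname{an}(y)$ for every $y\in N_t$.

(b) Distinct indicators $\psi_s,\psi_t$ are adjacent if and only if $N_s=N_t$.

(c) A structure $G'$ is a member if and only if $\operatorname{Aug}(G')$ and $\operatorname{Aug}(G)$ are Markov equivalent. The PAG $P$ of $\operatorname{Aug}(G)$ can be computed from the skeleton search in polynomial time.

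From now on we identify a structure with its augmented graph. An **equivalent graph** is any graph on $\Omega$ that is Markov equivalent to $\operatorname{Aug}(G)$. It need not be a member, since its indicators may have other edges. "Adjacent" refers to $P$.

### 3.2 Markov properties shared by the class

**Definition 2 (Closure).** The closure $\operatorname{cl}(W)$ is the smallest superset of $W$ that

- contains every vertex with no arrowhead in $P$, and
- contains $u$ whenever it contains $v$ and the edge $uv$ of $P$ has no arrowhead at $u$.

Put $U=\operatorname{cl}(\varnothing)$, and write $u\sqsubseteq v$ for $u\in\operatorname{cl}(v)$.

The relation $\sqsubseteq$ is a preorder, and the vertices of $U$ lie below all vertices. We write $u\equiv v$ if $u\sqsubseteq v\sqsubseteq u$. For $W\subseteq\Omega$, let $H_W$ be the undirected graph on $W$ that joins $a,b$ unless $a\perp b\mid W\setminus\{a,b\}$.

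**Lemma 2 (Which sets suffice for moralization?).** Every closed set is ancestral in every equivalent graph. Moreover, $a\perp b\mid C$ if and only if $C$ separates $a$ from $b$ in $H_{\operatorname{cl}(a,b,C)}$.

For nonadjacent $a,b$, we call their common neighbours in $H_{\operatorname{cl}(a,b)}$ **essential** for $(a,b)$.

### 3.3 Graphical criterion

**Definition 3 (Safe edge sets).** A set of edges on $\Omega$ is **safe** if:

- **(S1)** each edge $u\to v$ has $u\sqsubseteq v$, and each undirected edge lies in $U$;
- **(S2)** no collider path with interior in $\operatorname{cl}(a,b)$ connects a nonadjacent pair $a,b$.

**Theorem 1 (Graphical criterion).** A graph on $\Omega$ is equivalent if and only if it is safe and has an inducing path between every adjacent pair. In particular, this criterion decides whether a structure is a member.

### 3.4 Constructing members from orders

**Definition 4 (Layout).** A **layout** $(Q,<)$ consists of a set $\Psi\subseteq Q\subseteq U$ and a total order on $\Omega$ that lists $Q$ first. If $N_g$ meets $Q$, the last vertex of $N_g\cap Q$ is the **pivot** $p_g$. The layout is **valid** if every $v\notin Q$ satisfies

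- **(L1)** if $v$ is essential for $(a,b)$, then $v<w$ and $v\sqsubseteq w$ for some $w\in\{a,b\}$;
- **(L2)** if $P$ has a tail at $v$ on the edge $vw$, then $v<w$;
- **(L3)** if $v\in T$, then $v$ is the first vertex of $N_v$;

and, in addition,

- **(L4)** distinct groups have distinct pivots, and no pivot $p_g$ is a target outside $g$.

The graph $M(Q,<)$ has one edge for each adjacent pair $u<v$. It is $u\text{ — }v$ if $v\in Q$. Otherwise it is $u\to v$ if $u\sqsubseteq v$, and $u\leftrightarrow v$ if not.

The structure $G(Q,<)$ has the edges of $M(Q,<)$ inside $V$, together with these **extra edges** for each group $g$, loops omitted:

- $t\leftrightarrow y$ for $t\in g$ and $y\in N_g\setminus Q$;
- if $g$ has a pivot, $t\leftrightarrow p_g$ for $t\in g$, and $u\to p_g$ for $u\in N_g\cap Q$.

**Lemma 3 (Which orders belong to members?).**

(a) Let $Q$ be ancestral in an equivalent graph $G'$, with $\Psi\subseteq Q\subseteq U$. Every topological order of $G'$ that lists $Q$ first satisfies (L1) and (L2). If $G'$ is a member, the layout is valid.

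(b) If a layout satisfies (L1) and (L2), then $M(Q,<)$ is an equivalent graph.

(c) If a layout is valid, then $G(Q,<)$ is a member.

Condition (L4) comes from the combination of known targets with selection, and it can impose disjunctions. For example, if $N_t=\{s,t,u\}$ and $N_s=\{s,t,v\}$, every member has $u\in R$ or $v\in R$.

## 4 Algorithm: $\mathcal W$-FCI

Algorithm 1 builds a list $\mathcal W$ of witnesses and reads its verdicts from the list. Step 2 seeks members in which an ancestral relation fails. Step 3 seeks members with a prescribed small piece, and then tries deleting one link.

An order is **graded** if $u<v$ whenever $u\sqsubseteq v$ and $v\not\sqsubseteq u$. For every graded order, the bidirected edges of $M(U,<)$ are exactly the adjacent pairs that are incomparable under $\sqsubseteq$. Let $B_0$ consist of these bidirected edges and the edges $\psi_t\to t$.

A **seed** consists of an ordered set $X\subseteq V$ with $|X|\le12$ and a set $F$ of links on $X$ whose directed links follow the order.

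> **Algorithm 1: $\mathcal W$-FCI.** An iteration is skipped if the order it asks for does not exist.
>
> **Step 1: Compute $P$.** Run the skeleton search, apply Lemma 1, and set $\mathcal W=\varnothing$.
>
> **Step 2: Find witnesses for non-ancestors.** For each $x\in V$ and $Y\subseteq V\setminus\{x\}$ with $|Y|\le2$:
>
> - **2.1.** Find an order that puts $\Psi\cup Y$ before $x$ and satisfies (L1)–(L3) at each $v\in V$, except that vertices $v\in U$ with $v<x$ are exempt. Put $Q_1=\{u\in U:u<x\}$ and move $Q_1$ to the front.
> - **2.2.** Let $Q$ be $U$ minus the descendants of $x$ in $M(Q_1,<)$. Find a valid layout $(Q,<')$ with $Y$ before $x$. Add $G(Q,<')$ to $\mathcal W$.
>
> **Step 3: Find witnesses for links.** For each seed with $B_0\cup F$ safe:
>
> - **3.1.** Find a valid graded layout $(U,<)$ that extends the order on $X$ and satisfies:
>   - (i) if $p_g\in X$, then $p_g\in g$ or $F$ contains $t\leftrightarrow p_g$ for some $t\in g$;
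>   - (ii) $v<u$ whenever $u,v$ are adjacent, $u\sqsubseteq v$, $v\notin U$, and $B_0\cup F\cup\{u\to v\}$ violates (S2).
> - **3.2.** Add $G(U,<)\cup F$ to $\mathcal W$. Also add each structure obtained from it by deleting one link, if it passes Theorem 1.
>
> **Step 4: Report.** Declare a feature *present* if it holds throughout $\mathcal W$, *absent* if it fails throughout $\mathcal W$, and *undetermined* otherwise.

**Theorem 2 (Soundness of $\mathcal W$-FCI).** For every structure $G$ and every $T\subseteq V$, a feature declared present holds in every member, and a feature declared absent holds in no member.

**Theorem 3 (Completeness of $\mathcal W$-FCI).** For every feature declared undetermined, $\mathcal W$ contains a member in which it holds and a member in which it fails. Hence no sound procedure based on the tests can decide it. After the skeleton search, the algorithm takes time polynomial in $|V|$.

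## 5 Limits of complete learning

We consider two richer families of tests. For a target set $I$, the invariance tests are the statements $\psi_I\perp b\mid C$ in $G$ with one added parent $\psi_I$ of all vertices in $I$. For a single target $t$, the **hard tests** are the statements $\psi_t\perp b\mid C$ after deleting all links with an arrowhead at $t$. These compare two hard interventions on $t$, as in Remark 1 of Luo et al. (2025).

**Theorem 4 (Hardness).** Given $G$ and the targets, it is NP-hard to decide whether some structure that agrees with $G$ on all available tests has:

(a) a given arrowhead in its MAG, for one intervention on five variables, whether or not selection is allowed;

(b) a given direct causal link, for targets of at most two variables;

(c) a given direct causal link, for single-variable targets with the hard tests added. This remains true if all independences within each hard intervention are also available.

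Since $G$ is part of the input, this hardness does not come from the skeleton search.

## 6 Conclusion and limitations

For single-variable interventions, the identifiable links and marks can be found exactly under latent confounding and post-treatment selection. The case $T=\varnothing$ gives a complete reading of direct links from an observational PAG when selection is allowed.

The results concern oracle tests, and we report no experiments. The skeleton search can take exponential time, as in $\mathcal F$-FCI. Step 2 solves $O(|V|^3)$ ordering problems and Step 3 solves $O(|V|^{12})$, an exponent we have not optimized. Hard tests can settle some features that our tests leave open. Our verdicts of presence and absence remain correct when those tests are added, but Theorem 4(c) rules out a complete polynomial-time treatment of them unless P = NP. We do not cover selection that depends directly on latent variables.

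## References

- Ali, R. A., Richardson, T., Spirtes, P., Zhang, J. (2005). Towards characterizing Markov equivalence classes for directed acyclic graphs with latent variables. *UAI*.
- Bernstein, D., Saeed, B., Squires, C., Uhler, C. (2020). Ordering-based causal structure learning in the presence of latent variables. *AISTATS*.
- Borboudakis, G., Triantafillou, S., Tsamardinos, I. (2012). Tools and algorithms for causally interpreting directed edges in maximal ancestral graphs. *PGM*.
- Carey, R., Ansanelli, M. M., Wolfe, E., Evans, R. (2025). Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433.
- Claassen, T., Heskes, T. (2011). A logical characterization of constraint-based causal discovery. *UAI*.
- Dai, H., et al. (2025). When selection meets intervention: additional complexities in causal discovery. arXiv:2503.07302.
- Garey, M., Johnson, D., Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1.
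- Hou, X., Park, K., Li, H. (2026). Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856.
- Hyttinen, A., Hoyer, P., Eberhardt, F., Järvisalo, M. (2013). Discovering cyclic causal models with latent variables: a general SAT-based procedure. *UAI*.
- ICML (2026). Towards completeness in causal discovery from soft interventions with known targets. icml.cc/virtual/2026/poster/62772.
- Jaber, A., Kocaoglu, M., Shanmugam, K., Bareinboim, E. (2020). Causal discovery from soft interventions with unknown targets. *NeurIPS*.
- Kocaoglu, M., Jaber, A., Shanmugam, K., Bareinboim, E. (2019). Characterization and learning of causal graphs with latent variables from soft interventions. *NeurIPS*.
- Lauritzen, S., Dawid, A. P., Larsen, B., Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* 20.
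- Lovász, L. (1975). Three short proofs in graph theory. *J. Combin. Theory B* 19.
- Luo, G., Li, L., Chen, G., Dai, H., Zhang, K. (2025). Characterization and learning of causal graphs with latent confounders and post-treatment selection from interventional data. arXiv:2509.25800.
- Möhring, R., Skutella, M., Stork, F. (2004). Scheduling with AND/OR precedence constraints. *SIAM J. Comput.* 33.
- Mooij, J., Claassen, T. (2020). Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*.
- Richardson, T., Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* 30.
- Spirtes, P., Richardson, T. (1997). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*.
- Wang, T.-Z., Zhou, Z.-H. (2026). Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476.
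- Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artif. Intell.* 172.
- Zhao, H., Zheng, Z., Liu, B. (2005). On the Markov equivalence of maximal ancestral graphs. *Sci. China A* 48.
- Zhou, Z., Elahi, M. Q., Kocaoglu, M. (2025). Characterization and learning of causal graphs from hard interventions. arXiv:2505.01037.

## Appendix A: Definitions and standard facts

For an edge set $B$ and a vertex set $A$, the **moral graph** $B^m_A$ **joins** two vertices if a collider path of $B$ inside $A$ connects them.

Let $A$ be ancestral. The **district** of $v$ in $A$ is its component under the bidirected edges inside $A$. Its **family** is that district together with the district's parents. Two vertices are joined exactly when they share an undirected edge or lie in one family.

A **sink** of $A$ is a vertex of $A\setminus R$ with no child in $A$. Its neighbours in the moral graph are the other members of its family. Hence sinks are *simplicial*, meaning that their neighbours are pairwise joined. Also, two joined sinks share a district.

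A path $(a,\dots,q,v,b)$ with at least three edges is **discriminating** for $v$ if $a,b$ are nonadjacent and every vertex strictly between $a$ and $v$ is a collider on the path and a parent of $b$.

We use three published facts.

**(F1)** $a\perp b\mid C$ if and only if $C$ separates $a,b$ in the moral graph of $\operatorname{an}(a,b,C)$. A graph and its MAG have the same separations (Lauritzen et al., 1990; Richardson and Spirtes, 2002).

**(F2)** Two MAGs are Markov equivalent if and only if they have the same skeleton, the same unshielded colliders, and the same collider status on paths that are discriminating in both. The distinguished vertex of an unshielded triple or discriminating path lies in no set separating the ends if it is a collider, and in every such set otherwise (Spirtes and Richardson, 1997).

**(F3)** The PAG shows exactly the marks common to all Markov equivalent MAGs. The PAG and one of its MAGs can be computed in polynomial time from the skeleton, the unshielded colliders, and separating sets for the ends of discriminating paths (Zhang, 2008). Some MAG in the class has no arrowhead at any vertex that has none in the PAG (Ali et al., 2005, Corollary 4.1 and the construction proving Theorem 4.2).

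## Appendix B: Proofs of main results

### B.1 Proof of Lemma 1

An indicator has one edge and no parent, so conditioning on it never matters. Its neighbours in a moral graph are the other members of its target's family, or none if the target is missing. Thus **indicators are simplicial**.

(a) An inducing path from $\psi_t$ to any vertex $y$ contains $t$, so $t\in\operatorname{an}(y)$. In particular, indicators have no arrowheads in the MAG. Two vertices $y,y'\in N_t$ are joined to $\psi_t$ in $\operatorname{an}(y,y')$, and hence to each other.

We record an observation for repeated use. Let $Q\supseteq\Psi$ be an ancestral set whose moral graph equals the skeleton on $Q$, for instance $R\cup\Psi$. For $t\in Q$, the set $N_t\cap Q$ is the observed part of the family of $t$ in $Q$. Parents precede their children, so

> (†) in a topological order, the last vertex of $N_t\cap Q$ lies in the district of $t$ in $Q$.

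(b) The indicators $\psi_s,\psi_t$ are adjacent exactly when $s,t$ share a district in $R$. They then share a family in every ancestral set, so $N_s=N_t$.

Conversely, assume only that $s\in N_t$, $t\in N_s$ and $N_s\cap R=N_t\cap R$. Part (a) and acyclicity give $s,t\in R$. By (†), they share a district there.

(c) Let two structures agree on all tests. By (b), their augmented graphs have the same skeleton. Every nonadjacent pair with an observed end has a separating set common to both. No discriminating path has two indicators as its ends, since its last vertex has a parent. By (F2), it remains to treat unshielded triples $(\psi_s,y,\psi_t)$. Here $y\in V$ by (b), and the triple is a collider exactly when $y\notin R$.

We claim that $y\notin R$ exactly when $y$ is the middle of an unshielded collider with an observed end. Such a collider clearly implies $y\notin R$. Suppose that $y\notin R$ and there is none. Then every observed $u\in\operatorname{an}(y)$ that is equal or adjacent to $y$ belongs to $N_s\cap N_t$. By (a), this applies to $s$, to $t$, and to all of $(N_s\cup N_t)\cap R$. The proof of (b) now makes $\psi_s,\psi_t$ adjacent, a contradiction.

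The skeleton search therefore determines all unshielded colliders. Facts (F2) and (F3) finish the proof. ∎

**Verification of Example 1.** Here $N_s=\{s,t\}$ and $N_t=\{s,t,u\}$. In any member, $s$ and $t$ lie in different districts of $R$. By (†), $N_s\cap R\ne N_t\cap R$, so $u\in R$. The district of $s$ is $\{s\}$, which forces $t\to s$. Finally, $s$ is a parent of the district of $t$ but cannot be a parent of $t$. This forces $s\to u\leftrightarrow t$.

### B.2 Proof of Lemma 2

Let $G'$ be equivalent. Its MAG has no arrowhead at a vertex of $R$, and has a tail at $u$ for each edge $u\to v$ of $G'$. So closed sets are ancestral.

For an undirected graph $H$, let $H|Y$ join two vertices of $Y$ when some path between them has no interior vertex in $Y$. Fact (F1) says that $H_Y=(G')^m_{\operatorname{an}(Y)}|Y$. Consequently,
$$H_Y=H_{Y\cup\{w\}}|Y$$
whenever $w\in\operatorname{an}(Y)$ in *some* equivalent graph. The same holds if $w$ has no arrowhead in some equivalent MAG. Indeed, $w$ then either lies in $\operatorname{an}(Y)$ or adds an isolated vertex to it.

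By (F3), steps of these two kinds lead from $W$ to $\operatorname{cl}(W)$. Hence $H_W=H_{\operatorname{cl}(W)}|W$. Taking $W=\{a,b\}\cup C$ proves the lemma. ∎

Three consequences follow. For the last two, note that $\operatorname{an}(a,b)\setminus\{a,b\}$ separates any nonadjacent pair $a,b$.

- For closed $A$, the graph $H_A$ is the moral graph of $A$ in every equivalent graph, and it grows with $A$.
- Vertices $a,b$ are adjacent exactly when they are joined in $H_{\operatorname{cl}(a,b)}$.
- A vertex essential for $(a,b)$ lies in every separating set, and hence in $\operatorname{an}(a,b)$ in every equivalent graph.

### B.3 Proof of Theorem 1

A **violation** in an edge set is a collider path $\pi$ whose ends are not joined in $H_{\operatorname{cl}(\pi)}$.

**Lemma 4.** Let $\pi$ be a shortest violation, with ends $a,b$ and interior $J$. Then $a,b$ are nonadjacent, and every vertex of $J$ is essential for $(a,b)$. In each equivalent graph, $J\subseteq\operatorname{an}(a)$ or $J\subseteq\operatorname{an}(b)$.

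*Proof.* By minimality and Lemma 2, the ends of a proper subpath are joined in $H_Y$ for every $Y$ containing that subpath. Fix an equivalent graph and put $A=\operatorname{an}(\pi)$. In its moral graph, each vertex of $J$ is joined to both $a$ and $b$. The ends are not joined, because $A\subseteq\operatorname{cl}(\pi)$.

Thus no vertex of $J$ is a sink. All sinks lie on $\pi$, and every vertex of $A\setminus R$ is an ancestor of a sink. So $A=\operatorname{an}(a,b)$, which proves the first assertion.

Suppose that $J$ lies in neither $\operatorname{an}(a)$ nor $\operatorname{an}(b)$. Then $a\notin\operatorname{an}(b)$ and $b\notin\operatorname{an}(a)$. In a topological order, let $x$ be the last vertex of $J\setminus\operatorname{an}(a)$ and $y$ the last vertex of $J\setminus\operatorname{an}(b)$. The following are pairs of joined sinks:

- $a,x$ in $\operatorname{an}(J\cup\{a\})$;
- $x,y$ in $\operatorname{an}(J)$;
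- $y,b$ in $\operatorname{an}(J\cup\{b\})$.

Hence $a,b$ share a district in $A$, a contradiction. ∎

By Lemma 4, an edge set $B$ satisfies (S2) exactly when it has no violation. Equivalently,
$$B^m_A\subseteq H_A\quad\text{for every closed }A.\tag{1}$$

*Proof of Theorem 1.* Necessity follows from Lemma 2 and its consequences. For sufficiency, let $G'$ be safe and suppose $a\perp b\mid C$ in $\operatorname{Aug}(G)$. Then $C$ separates $a,b$ in $H_{\operatorname{cl}(a,b,C)}$. By (S1) and (1), this graph contains the moral graph of $\operatorname{an}(a,b,C)$ in $G'$. So the separation holds in $G'$.

The assumed inducing paths now give the two graphs the same skeleton. Every nonadjacent pair has a common separating set, so (F2) applies. ∎

### B.4 Proof of Lemma 3

(a) If $v\notin Q$ and $v\in\operatorname{an}(w)$ with $w\ne v$, then $v<w$ and $v\sqsubseteq w$. This gives (L1) and (L2). For a member it gives (L3), by Lemma 1(a).

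By (L3), a group with a pivot lies in $Q$. Since $Q\subseteq U$ is ancestral, its moral graph is the skeleton on $Q$. Distinct groups have nonadjacent indicators, so they lie in distinct districts of $Q$. Now (†) gives (L4).

(b) The graph $M(Q,<)$ satisfies (S1) and has an edge for every adjacent pair. Suppose it has a shortest violation, with ends $a<b$. Let $v$ and $w$ be the interior vertices next to $a$ and $b$, possibly equal. Both lie outside $Q$.

The edge $wb$ has an arrowhead at $w$, so $b$ cannot satisfy (L1) for $w$. Hence $w<a<b$, and that arrowhead then implies $w\not\sqsubseteq b$. Thus $w\notin\operatorname{an}(b)$ in every equivalent graph. Lemma 4 gives $v\in\operatorname{an}(a)$ in every equivalent graph, so $P$ has a tail at $v$ on $va$. By (L2), $M(Q,<)$ contains $v\to a$, although $v$ is a collider on the path. This contradiction and Theorem 1 prove (b).

Part (c) is the case $F=\varnothing$ of the next lemma. Its safety assumption then follows from (b), because adding $\psi_t\to t$ for $t\in Q$ creates no collider, and for $t\notin Q$ that edge is already present.

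**Lemma 5.** Let $(Q,<)$ be valid, and let $F$ be a set of links whose directed links follow $<$. Suppose that
$$B=M(Q,<)\cup F\cup\{\psi_t\to t:t\in T\}$$
is safe. Suppose also that whenever $F$ has an arrowhead at a pivot $p_g\notin g$, it contains $t\leftrightarrow p_g$ for some $t\in g$. Then $G(Q,<)\cup F$ is a member.

*Proof.* We verify Theorem 1. All directed edges follow $<$, and (S1) is clear.

*Inducing paths.* Adjacent observed vertices have an edge. For $y\in N_t\setminus Q$ with $y\ne t$, the path $\psi_t\to t\leftrightarrow y$ is inducing, because $M(Q,<)$ contains $t\to y$.

If $|N_g\cap Q|\ge2$, this set is a clique of undirected edges and so lies in $R$. The extra edges at $p_g$ put it in one family with all indicators of $g$. This covers the remaining adjacencies, apart from the edges $\psi_t\to t$ themselves.

*Safety.* Let $\pi$ be a collider path inside a closed set $A$. If all its edges lie in $B$, its ends are joined in $H_A$ by (1). Otherwise, remove the extra edges of $\pi$. This leaves collider paths of $B$, some of which may be single vertices.

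Consider an end $y$ of such a piece that meets an extra edge of a group $g$. If $y\notin Q$, then $B$ contains $\psi_t\to y$ for $t\in g$. If $y\in Q$ and the piece has an edge, then both $B$ and the extra edge have an arrowhead at $y$. So $y\in g$ or $y=p_g$. By (L4) and the assumption on $F$, the set $B$ contains $\psi_y\to y$ or $\psi_t\to t\leftrightarrow y$ with $t\in g$.

In these cases the piece extends at $y$ to a collider walk of $B$ that reaches an indicator of $g$. The walk stays in $A$, since $Q\subseteq A$. By (1), the ends of each extended piece are equal or joined in $H_A$.

The other pieces are single vertices $y\in Q$. If $y$ is interior to $\pi$, its two extra edges belong to the same group, by (L4). If $y$ is an end of $\pi$, it is adjacent to the indicators of the group concerned.

Indicators of one group are adjacent. Therefore the ends of $\pi$ are connected in $H_A$ through indicators alone. Indicators are simplicial in $H_A$, so the ends are joined. This proves (1). ∎

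### B.5 Proofs of Theorems 2 and 3

**Lemma 6.** Every structure in $\mathcal W$ is a member, and $\mathcal W$ can be computed from $P$ in polynomial time.

*Proof.* Lemma 3(c) covers Step 2. For Step 3, put $M=M(U,<)$. By Lemma 5 and condition (i), it suffices to show that $M\cup B_0\cup F$ is safe. Condition (S1) is clear.

Take a shortest violation. Its bidirected edges lie in $B_0\cup F$, so only its two end edges can lie outside that set. They cannot both be directed edges of $M$. If they were, the interior would lie in neither $\operatorname{an}(a)$ nor $\operatorname{an}(b)$ in the equivalent graph $M$, contrary to Lemma 4. Thus the violation lies in $B_0\cup F$ plus at most one directed edge of $M$. This contradicts the safety of $B_0\cup F$ or condition (ii).

For the running time, each $H_A$ can be computed in a MAG obtained from (F3). Safety and inducing paths are reachability questions. Every ordering requirement is a list of clauses of the form

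> $v$ precedes at least one other vertex of $S$.

For instance, a vertex $v\in N_g\cap Q$ is barred from being $p_g$ by taking $S=N_g\cap Q$. A vertex of $N_g\cap N_h\cap Q$ is barred from being both pivots by taking $S=(N_g\cup N_h)\cap Q$. The exemption in Step 2.1 adds $x$ to $S$.

Such systems are solved greedily (Möhring et al., 2004). Fill the order from the end, each time choosing a vertex whose clauses are satisfied by the vertices already placed. If a solution exists, its last unplaced vertex is always eligible. ∎

*Proof of Theorem 2.* Fix a member $G_1$ and a feature. We find a structure in $\mathcal W$ that agrees with $G_1$ on that feature.

**Part A: An ancestral feature fails.** Suppose $x\notin\operatorname{an}(Y_0)$ in $G_1$, where $Y_0\subseteq V$ and $|Y_0|\le1$. Let $Q^*$ be $U$ minus the descendants of $x$. Order $G_1$ topologically, with $Q^*$ first and all other nondescendants of $x$ next. This **reference layout** is valid by Lemma 3(a).

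We need one observation about any safe graph $M(Q',<)$ with $x\in U\setminus Q'$. By (S2), it has no unshielded collider at a vertex of $U$. Hence $x$ belongs to $N_g$ for at most one group $g$. Also, if a descendant $z\in U$ of $x$ belongs to $N_h$, then $x\in N_h$. To see this, apply (S2) to $\psi_s\to z\leftarrow z'$ with $s\in h$, moving backwards along the directed path.

If $x\in U\cap N_g$ and $g$ has a reference pivot $p$, take $Y=Y_0\cup\{p\}$. Otherwise take $Y=Y_0$. The reference order shows that Step 2.1 is solvable for $(x,Y)$.

Consider the solution that the algorithm finds. After $Q_1$ is moved forward, (L1)–(L3) still hold outside $Q_1$, because $v<w\in Q_1$ and $v\sqsubseteq w$ imply $v\in Q_1$. Thus $M(Q_1,<)$ is equivalent. The set $Q\supseteq Q_1$ is ancestral in it. Moving $Q$ forward gives another topological order, with $Y$ still before $x$. This order satisfies (L1) and (L2) by Lemma 3(a). It satisfies (L3) because each target $t\notin Q_1$ is a parent of all other vertices of $N_t$.

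It remains to arrange (L4). We claim that the same sets $N_h$ meet $Q$ and $Q^*$, and that $Q$ contains every reference pivot. If $x\notin U$, then $Q=Q^*=U$. If $x\in U$, the observation gives
$$N_h\cap Q=N_h\cap U=N_h\cap Q^*\quad\text{whenever }x\notin N_h.$$
For the possible group $g$ with $x\in N_g$, a reference pivot lies in $Y\cap U\subseteq Q$. If there is no reference pivot, any target $t\in g$ lies in $U\setminus Q^*$ and is a descendant of $x$. Condition (L3) then gives $t=x$, and hence $N_g\cap Q=\varnothing$. This proves the claim.

Now put the reference pivots at the end of $Q$, in their reference order. Each group keeps its pivot, so (L4) holds and Step 2.2 is solvable. Its output has $x\notin Q$ and $Y_0$ before $x$. Therefore it has $x\notin\operatorname{an}(Y_0)$.

**Part B: A feature holds.** Choose a graded topological order $<$ of $G_1$, by sorting the $\equiv$-classes and then sorting topologically within each class. The layout $(U,<)$ is valid. Put $M=M(U,<)$. Obtain $\widehat G$ from $G_1$ by adding these links on $V$:

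- the edges of $M$;
- $u\leftrightarrow v$, whenever $u,v$ share a district of $G_1$ in $\operatorname{cl}(u,v)$;
- $u\to v$, whenever $u<v$, $v\in U$, and $u$ is in the family of $v$ in $U$.

On closed sets, $\widehat G\cup M$ has the same districts and families as $G_1$. This is immediate for the last two kinds of link. For an edge of $M$ with $u<v$ and $v\notin U$, the vertex $v$ is a sink of $\operatorname{an}(u,v)$ in $G_1$, so $u$ is already in its family. If the edge is bidirected, $u$ is also a sink, so they already share a district.

The added undirected edges connect adjacent vertices of $U$. Hence $\widehat G\cup M$ is safe.

*Claim.* For each $X\subseteq V$ with $|X|\le6$, some structure $G_X=G(U,<')\cup F$ of Step 3.2 has exactly the same links on $X$ as $\widehat G$.

For each vertex of $X\cap U$ whose district in $U$ contains a target, add one such target to $X$. The enlarged set has at most twelve vertices. Take the seed given by $<$ and all links of $\widehat G$ on this set. The order $<$ satisfies (i) by (†), and satisfies (ii) because $\widehat G\cup M$ is safe. So Step 3.1 finds some order $<'$.

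The resulting structure contains $F$. It adds no other link on $X$, for three reasons:

- Edges of $M(U,<')$ on $X$ depend only on the order on $X$.
- For $y\in N_t\setminus U$, the sink $y$ of $\operatorname{an}(y)$ is joined to $\psi_t$ in $G_1$. So $t,y$ share a district there, and the extra edge $t\leftrightarrow y$ belongs to $\widehat G$.
- By (i), a new pivot in $X$ lies in its group's $G_1$-district in $U$. So its extra edges on $X$ belong to $\widehat G$.

This proves the claim. Every link of $G_1$ therefore occurs in $\mathcal W$. If $u\in\operatorname{an}(v)$ for an adjacent pair, then $\widehat G$ contains $u\to v$ or $u\text{ — }v$. If $u\in R$, then $\widehat G$ has an undirected link at $u$. Thus every feature that holds in $G_1$ holds somewhere in $\mathcal W$.

**Part C: Properties of graded layouts.** Let $M'=M(U,<')$ come from any valid graded layout. Outside $U$, comparable adjacent vertices have a directed edge. We need three consequences of (S2).

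*(C1) Let $z_0\to\dots\to z_r$ be a shortest directed path between its ends in $M$, lying outside $U$. If $M'$ contains its first edge, then $M'$ contains the whole path.*

The path has no chord. A first reversed edge would give an unshielded collider $z_{l-1}\to z_l\leftarrow z_{l+1}$ with $z_l\sqsubseteq z_{l+1}$, contrary to (S2).

*(C2) If $u\to v\leftrightarrow c$ in $M'$ and $u\equiv v$, then $u\leftrightarrow c$ in $M'$.*

By (S2), $u,c$ are adjacent. They are incomparable because $v,c$ are.

*(C3) If $k\in\operatorname{cl}(i,j)\setminus U$, then some $k'\equiv k$ is an ancestor of $i$ or $j$ in $M'$ and has all the bidirected neighbours of $k$.*

Take a shortest skeleton path from $k$ to an ancestor $k'$ of $i$ or $j$, subject to each vertex being $\sqsubseteq$ the next. It avoids $U$. It has no collider, since (S2) would provide a shortcut. Its last edge, if any, points away from $k'$, by minimality. So the whole path is directed from $k'$ to $k$ and stays in one $\equiv$-class. Apply (C2) along it.

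**Part D: A link is absent.** Let $e\notin G_1$ be a link with ends $i<j$. If $e\notin\widehat G$, then $G_{\{i,j\}}$ lacks $e$. So assume $e\in\widehat G$.

In each case below, we either find a witness directly or choose $X\supseteq\{i,j\}$, with $|X|\le6$, such that $G_X-e$ is a member. Step 3.2 then lists $G_X-e$. If $e$ is not undirected, (F1) shows that it suffices to preserve $\operatorname{an}(\cdot)$ and all families in ancestral sets.

*Case 1: $e$ is $i\text{ — }j$.* If $i$ or $j$ is outside $R$ in $G_1$, use Part A. Otherwise, follow a directed path of $G_1$ from $i$ to an undirected edge, and then cross that edge. Since $e\notin G_1$, this walk has a first vertex $i'\notin\{i,j\}$. Define $j'$ in the same way.

An inducing path of $G_1$ puts $i,j$ in one family in $U$. Let $k$ be the last vertex of that family, which lies in its district. Then $\widehat G$ contains $i\to k\leftarrow j$ and $i\text{ — }k$, or contains $i\to j$ if $k=j$.

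Take $X=\{i,j,i',j',k\}$. The links to $i',j'$ keep $R$ unchanged when $e$ is deleted, and $k$ supplies an inducing path for $i,j$. No other collider path uses $e$.

*Case 2: $j\in U$ and $e$ is not undirected.* The link $i\text{ — }j$ remains, so $\operatorname{an}(\cdot)$ is unchanged. Let $D$ be the $G_1$-district of $j$ in $U$.

If $e$ is bidirected, then $i\in D$. As $e\notin G_1$, there is a third vertex $k\in D$, and $\widehat G$ contains $i\leftrightarrow k\leftrightarrow j$.

If $e$ is $i\to j$, then $i\in D$ or $i$ is a $G_1$-parent of some $k\in D\setminus\{j\}$. So $\widehat G$ contains $i\leftrightarrow j$ or $i\to k\leftrightarrow j$.

Include $k$ in $X$ when it is used. It lies in $R$ because of $k\text{ — }j$, so all families are preserved.

*Case 3: $j\notin U$ and $e$ is $i\to j$.* If $i\notin\operatorname{an}(j)$ in $G_1$, use Part A. Otherwise $i$ lies in the family of the sink $j$ of $\operatorname{an}(j)$.

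If $i$ is a parent of some $k\ne j$ in the district of $j$, then $\widehat G$ contains $i\to k\leftrightarrow j$ and $k\to j$. Take $X=\{i,j,k\}$.

Otherwise $i$ lies in that district, so $\widehat G$ contains $i\leftrightarrow j$. Only ancestry remains to be preserved. If $\widehat G$ has a link $i\text{ — }m$, include $m$ in $X$. If it has none, then $i\notin R$ in $G_1$, and $G_1$ has a link $i\to m$ with $m\notin U$ a proper ancestor of $j$. Include $m$ and its successor on a shortest directed path to $j$ in $M$, and apply (C1).

*Case 4: $j\notin U$, $e$ is $i\leftrightarrow j$, and $i\sqsubseteq j$.* The structure $G_\varnothing$ can contain $e$ only as an extra edge. By (L3) for $<$, this requires $i\in T$ and $j\in N_i$. In that event $i,j$ share a $G_1$-district in $\operatorname{an}(j)$. Let $k\ne j$ be a bidirected neighbour of $i$ in that district. Then $\widehat G$ contains $i\leftrightarrow k\leftrightarrow j$ and $k\to j$. Take $X=\{i,j,k\}$.

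*Case 5: $e$ is $i\leftrightarrow j$ with $i,j$ incomparable.* In $G_1$, the vertices $i,j$ are joined sinks of $A=\operatorname{an}(i,j)$. So $\widehat G-e$ has a shortest bidirected path inside $A$,
$$i=k_0\leftrightarrow k_1\leftrightarrow\dots\leftrightarrow k_m\leftrightarrow k_{m+1}=j.$$
It suffices to find in $G_X-e$ a bidirected walk from $i$ to $j$ inside $\operatorname{an}(i,j)$. If $m=1$, then $\widehat G$ contains $k_1\to i$ or $k_1\to j$, and $X=\{i,j,k_1\}$ works.

Let $m\ge2$. No interior $k_l$ is $\sqsubseteq$ one of its path neighbours, since $\widehat G$ would then contain the shortcut $k_{l-1}\leftrightarrow k_{l+1}$. In particular, the interior avoids $U$. Also $k_1\sqsubseteq j$ and $k_m\sqsubseteq i$, which exclude $i\sqsubseteq k_1$ and $j\sqsubseteq k_m$. Consecutive vertices are therefore incomparable, and the path lies in $B_0$.

Suppose an interior vertex has $k_l\equiv i$. It is then a $G_1$-ancestor of $i$, along a path of $M$ within one class. By (C2), $k_l\leftrightarrow j$ belongs to $M$, so $l=m$. Include $k_m$ and its successor on a shortest directed path to $i$ in $X$. By (C1), $k_m$ is an ancestor of $i$ in $G_X$. Treat $k_l\equiv j$, which forces $l=1$, symmetrically. This uses at most six vertices.

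In $G_X$, replace each remaining interior vertex in turn by the vertex given by (C3). The result is a bidirected walk inside $\operatorname{an}(i,j)$. None of its interior vertices is $i$ or $j$, so it avoids $e$. ∎

*Proof of Theorem 3.* An undetermined feature holds in one structure of $\mathcal W$ and fails in another. Both are members by Lemma 6. Lemmas 1 and 6 give the running time. ∎

### B.6 Proof of Theorem 4

Call a structure that agrees with the input on the available tests a **competitor**. For (a) and (b) we reduce from 3-colourability of a graph $\Gamma$ of maximum degree four (Garey et al., 1976). We may exclude isolated vertices and $K_5$ components. Brooks's theorem then gives a proper colouring $c$ with colours $1,\dots,4$ in polynomial time (Lovász, 1975).

**(a)** The target is $\{t_1,t_2,t_3,t_4,z\}$, and there is a vertex $y_v$ for each $v\in\Gamma$. The input has the links

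- $t_i\to y_v$ for all $i,v$, and $t_{c(v)}\leftrightarrow y_v$ for all $v$;
- $y_v\leftrightarrow y_w$ for each non-edge $vw$ of $\Gamma$;
- $t_4\to z$.

We ask for an arrowhead at $t_4$ on the edge $t_4z$.

Given a colouring with colours $1,2,3$, use it in place of $c$ and reverse $t_4\to z$. No $y_v$ is interior to an inducing path. So both augmented MAGs consist of arrows from $\psi$ to all vertices, the arrows $t_i\to y_v$, the edges $y_v\leftrightarrow y_w$ above, and the edge $t_4z$. Collider status changes only on the triples $(\psi,t_4,z)$ and $(\psi,z,t_4)$. These are shielded. They cannot end a discriminating path, since $\psi$ has no arrowhead. By (F2), the new structure is a competitor.

Conversely, take a competitor with that arrowhead. Each $y_v$ is adjacent to $t_1$ and $t_2$, and $t_1\perp t_2$, so $y_v\notin R$. Since $y_v$ is adjacent to $\psi$, its district in $\operatorname{an}(y_v)$ contains a target vertex $d(v)$.

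If $d(v)=d(w)$, then $y_v,y_w$ are adjacent. So $d$ is a proper colouring of $\Gamma$. As $z,y_v$ are nonadjacent, $d(v)\ne z$. The arrowhead puts $z$ in the family of $t_4$ in $\operatorname{an}(t_4,z)$, so $d(v)=t_4$ would also make $z,y_v$ adjacent. Thus $d$ uses at most three colours.

**A frame for (b) and (c).** Add four vertices $w_1,\dots,w_4$. Put an undirected link on every pair of observed vertices except $w_1w_3$, $w_2w_4$, and the pairs excepted below. The moral graph of $V$ then has no simplicial vertex. Hence $V$ has no sink in any competitor, so $R=V$. Agreement on the ordinary tests now means having the same moral graph of $V$ and, for each target $I$, the same union $N_I$ of the families of its vertices.

**(b)** Use vertices $u,p_1,\dots,p_4$, and $t_v,s_v$ for $v\in\Gamma$. Add $t_v\to u\to p_{c(v)}$ and $p_{c(v)}\leftrightarrow t_v$. The parents of $s_v$ are all $p_i$ and all $t_w$ such that $vw$ is not an edge of $\Gamma$, including $w=v$.

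The targets are $\{u\}$, the sets $\{s_v\}$, and the sets $I_v=\{t_v,s_v\}$. For every proper colouring,
$$N_{I_v}=N_{\{s_v\}}\cup\{u\},$$
and the other sets $N_I$ do not depend on the colouring. Fix $v_0$ and ask for the link $p_4\to t_{v_0}$. If colour 4 is unused, adding this link creates no cycle and changes no test.

Conversely, take a competitor with this link. No $t_v$ is in the district of $u$, since $N_{I_v}$ would then contain every $t_w$. So that district is $\{u\}$, and $t_v\to u$ for all $v$.

Because $u\in N_{I_v}\setminus N_{\{s_v\}}$, it is a parent of a vertex in the district of $t_v$. This vertex is not $s_v$. By acyclicity it is neither a $t_w$ nor $p_4$. So it is $p_1$, $p_2$ or $p_3$, and we colour $v$ accordingly. Equal colours imply $t_w\in N_{I_v}$, so the colouring is proper.

**(c)** Let $\varphi$ be a CNF formula. Add a new variable $x_0$ to every clause, so that the new formula is satisfied by setting $x_0$ true. Use a vertex $o$, vertices $x,\bar x,h_x,s_x$ for each variable $x$, and a vertex $(K,\ell)$ for each literal $\ell$ of each clause $K$. All vertices except the $s_x$ are single targets. Omit the frame links on the pairs $x\bar x$ and $h_x\bar x$.

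A satisfying assignment defines the following links:

- $h_x\to o$ and $h_x\leftrightarrow s_x$;
- $(K,\ell)\to\ell$, and bidirected links among the vertices of each clause;
- an arrow from the true literal of $x$ to $s_x$, and from the false literal to $h_x$;
- $o\to(K,\ell)$ for one true literal of each clause.

This graph is acyclic. A topological order lists the false occurrences, the false literals, the $h_x$, then $o$, the true occurrences, the true literals and the $s_x$.

The families do not depend on the assignment. Neither does the moral graph after a hard intervention on any target: the pairs $x\bar x$ and $h_x\bar x$ are joined unless that target is $h_x$. So all these structures agree on the ordinary tests, on the hard tests, and on every independence within a hard intervention. Take one with $x_0$ true as input, and ask for the link $x_0\to h_{x_0}$. If $\varphi$ is satisfiable, some competitor has this link.

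Conversely, take a competitor with this link. Targets with different families lie in different districts. Therefore:

- the links $h_x\to o$ and $(K,\ell)\to\ell$ are present;
- $o$ is a parent of some vertex of each clause;
- each literal of $x$ is a parent of $h_x$ or of $s_x$.

Call a literal true if it is a descendant of $o$. Every clause has a true literal, and $x_0$ is not true. By acyclicity, a true literal of $x$ must be a parent of $s_x$.

The hard tests for $h_x$ give
$$\psi_{h_x}\not\perp x\mid V\setminus\{h_x,x\},\qquad \psi_{h_x}\perp\bar x\mid V\setminus\{h_x,x,\bar x\}.$$
So $x$ and $\bar x$ are not joined after this intervention, and they cannot both be parents of $s_x$. The true literals are thus consistent, and they satisfy $\varphi$. ∎

## Appendix C: Related work

**Direct links behind an ancestral graph.** Zhang (2008) determines the invariant MAG marks from observational data. Borboudakis et al. (2012) and Mooij and Claassen (2020) give criteria for interpreting edges as direct or unconfounded. Hyttinen et al. (2013) determine invariant links with a SAT solver.

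**Interventions with latent confounders.** Kocaoglu et al. (2019) characterize equivalence for known soft targets, and Jaber et al. (2020) give a complete algorithm for unknown targets. Zhou et al. (2025) treat hard interventions. ICML (2026) completes the orientation for known targets by enumeration. Theorem 4(a) shows that no polynomial-time rules can replace such a search for general targets, unless P = NP.

**Interventions with selection.** Dai et al. (2025) study selection before treatment. Carey et al. (2025) study which selected models can be distinguished at the level of distributions. Hou et al. (2026) identify the MAG with $O(|V|^2)$ tests when $T=V$. Their model also lets selection depend on latent variables, and they note that the tests there need not determine separations between indicators. Lemma 1 uses the restriction to observed parents of selection.

**Background knowledge.** Wang and Zhou (2026) prove that complete orientation is NP-hard for general background knowledge and tractable when only tails are prescribed. Their results concern MAG marks. Known targets under selection also impose the disjunctive condition (L4), and our verdicts extend to the underlying links.

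**Earlier ideas used in the proofs.** Condition (L1) is an ancestral clause of the kind used by Claassen and Heskes (2011). Bernstein et al. (2020) build ancestral graphs from orders. Graded layouts correspond to the arrowhead-minimal MAGs of Ali et al. (2005) and Zhang (2008). Our use of shortest violations is related to the minimal collider paths of Zhao et al. (2005).
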